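# Average Covering by Character-Reed–Solomon Codes: Exact Limits over Prime Fields of Near-Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Character-Reed–Solomon (CRS) codes quantize lines in $\mathbb C^n$ using codewords that are both algebraic and of constant modulus. We ask what the algebraic structure costs by itself, and show that over prime fields of size $p=n^{1+o(1)}$ it asymptotically costs nothing. Suppose that the dimension $k$ satisfies $(k\log p)/n\to b\in(0,\infty)$, and that the source has i.i.d. amplitudes of finite variance and independent uniform phases. For every choice of evaluation points, we determine the limit of the average chordal covering radius. It equals the rate-distortion bound for constant-modulus codebooks.

We also treat the high-resolution range, in which $(k\log p)/n\to\infty$ and $k\log((p\log p)/n)=o(n)$. There, for unit amplitudes and uniform phases, the average covering radius is $(1+o(1))\sqrt{2\pi/e}\,p^{-k/n}$, which is optimal among all Grassmann codes of the same size. In the same range, the normalized second moment of Reed–Solomon lattices tends to $1/(2\pi e)$. The main tool is a soft-decision list-size bound for the dual Reed–Solomon code. The results concern nearest-codeword quantization and do not provide an efficient encoder.

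## I. Introduction

A code used for quantization is judged by how close its nearest codeword lies to a typical input. Riasat and Mahdavifar [1] call the expected distance the *average covering radius*. To cover the Grassmann space of complex lines, they introduced CRS codes, which generalize the character-polynomial codes of [2]. A CRS codeword is obtained by applying an additive character to each symbol of a Reed–Solomon (RS) codeword. All its coordinates have the same modulus, which is useful in limited-feedback beamforming [3].

### A. Problem Motivation

In the simulations of [1], CRS codes cover the Grassmann space less well than random codebooks, and the authors attribute the gap to the constant modulus. There is a second possible cause. The phases of a CRS codeword obey $n-k$ linear relations over $\mathbb F_p$, and these might make the code a poor quantizer even of phases. This suggests the following question.

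> Is a CRS code as good as the best constant-modulus codebook of the same size?

The question is most delicate when the code spends a bounded number of bits per coordinate. For $p$ close to $n$, this means $k=\Theta(n/\log n)$. The degree is then far too large for Weil's bound on character sums to help, while the rate $R=k/n$ tends to zero.

### B. Related Work

The earlier bounds on the average covering radius over prime fields, [3, Theorem 1] and [1, Theorem 8], concern rates $R>1/2$. For i.i.d. amplitudes with mean $\mu$ and variance $\sigma^2$, they tend to
$$\sqrt{1-(2R-1)^2\mu^2/(\mu^2+\sigma^2)}.\tag{1}$$
Sun and Wootters [4, Theorem 1.11] proved that long RS codes of fixed rate $R>1/2$ over prime fields meet every product of sets of constant density. Applied to arcs, this improves (1) to $\sigma/\sqrt{\mu^2+\sigma^2}$ for $R>1/2$. Their proof uses Fourier analysis and list recovery of the dual code. List recovery has since given leakage resilience of Shamir's scheme at every constant rate [5]. In all these results the code spends $\Omega(\log n)$ bits per coordinate.

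Brakensiek, Chen, Putterman, Zhang and Zheng [6] list decoded RS codes over prime fields up to capacity by interpolating with derivatives of the unknown polynomial; see also Jeronimo [7]. Their theorems are stated for a constant gap to capacity, whereas we need redundancy $\Theta(n/\log n)$ and the exact leading constant. We take the use of derivatives from [6]. We combine it with multivariate interpolation as in Parvaresh and Vardy [8], and with probability-dependent multiplicities as in Koetter and Vardy [9].

The lattices associated with RS codes [10] are close relatives of Craig's lattices [11, Ch. 8]. Lattices whose normalized second moment tends to the optimum $1/(2\pi e)$ are known to exist [12], and polar lattices have this property [13]. We are not aware of an earlier result of this kind for RS lattices.

### C. Our Contribution

We answer the question affirmatively in the limit of large length, for primes $p=n^{1+o(1)}$ and arbitrary evaluation points.

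- When $(k\log p)/n\to b\in(0,\infty)$, CRS codes attain the constant-modulus rate-distortion bound for every source with i.i.d. finite-variance amplitudes and independent uniform phases (Theorem 5).
- When $(k\log p)/n\to\infty$ and $k\log((p\log p)/n)=o(n)$, they are asymptotically optimal among all codes for the source with unit amplitudes and uniform phases. The RS lattices are then asymptotically optimal quantizers (Theorem 6). For $p=O(n)$, this range is $n/\log n\ll k\ll n/\log\log n$.
- At $b$ nats per coordinate, CRS codes asymptotically beat uniformly random codebooks on that unit-amplitude source. On the uniform source of the Grassmann space, they lose only a factor $1+b^4/16+O(b^5)$ as $b\to0$ (Corollary 3).

Section II fixes notation, and Section III derives the lower bounds. Section IV proves the list-size bound. Section V applies it to CRS codes and shows that some restrictions on $p$ and $k$ are necessary. Section VI lists open problems.

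## II. Preliminaries

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(t)=e^{2\pi it}$, applied coordinatewise to vectors. In asymptotic statements $n\to\infty$, and $p$, $k$ and the evaluation points may depend on $n$ in any way that meets the stated hypotheses.

### A. Reed–Solomon Code and Lattice

Let $p$ be prime, let $1\le k\le n\le p$, and let $\alpha_1,\dots,\alpha_n\in\mathbb F_p$ be distinct. The RS code and its dual are
$$\mathrm{RS}=\{(f(\alpha_j))_{j=1}^n: f\in\mathbb F_p[X],\ \deg f<k\},$$
$$\mathrm{RS}^\perp=\Big\{x\in\mathbb F_p^n:\sum_jx_j\alpha_j^m=0\text{ for }0\le m<k\Big\}.$$
A nonzero word of $\mathrm{RS}^\perp$ has more than $k$ nonzero coordinates. The *RS lattice* and its dual are
$$\Lambda=\{z/p:z\in\mathbb Z^n,\ z\bmod p\in\mathrm{RS}\},\qquad \Lambda^*=\{x\in\mathbb Z^n:x\bmod p\in\mathrm{RS}^\perp\}.$$
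The lattice $\Lambda$ contains $\mathbb Z^n$ and has covolume $p^{-k}$. With $\theta$ uniform on $\mathbb T^n$, its normalized second moment is
$$\mathrm{NSM}(\Lambda)=\frac{\mathbb E[\operatorname{dist}(\theta,\Lambda)^2]}{n\,p^{-2k/n}}.$$

### B. Chordal Distance and CRS Code

We identify a nonzero vector of $\mathbb C^n$ with the line it spans. The chordal distance is given by
$$d_{\rm ch}(y,c)^2=1-\frac{|c^\dagger y|^2}{\|c\|^2\|y\|^2}=\min_{w\in\mathbb C}\frac{\|y-wc\|^2}{\|y\|^2}.\tag{2}$$
A code is a finite set $\mathcal C$ of lines. It has *constant modulus* if each line has a representative with all $|c_j|=1$, and we then use such representatives. Its average covering radius for a random input $y$ is
$$\bar\rho(\mathcal C)=\mathbb E\min_{c\in\mathcal C}d_{\rm ch}(y,c).$$

**Definition 1 (CRS code [1, Definition 5]).** The CRS code is $\mathrm{CRS}=\{\mathbf e(v):v\in\Lambda\}$. It consists of $p^{k-1}$ lines. We call $b_n=(k\log p)/n$ its *resolution*.

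Over a prime field, every nontrivial character gives this same code. Unlike [1], we also allow $n=p$.

**Definition 2 (Sources).** Let $A>0$ be a random variable with mean $\mu$ and finite variance $\sigma^2$, whose law does not depend on $n$. The source $\mathcal D_A$ produces $y_j=A_j\mathbf e(\theta_j)$, where the $A_j$ are independent copies of $A$, and $\theta$ is uniform on $\mathbb T^n$ and independent of them. The case $A=1$ is the *phase source*. A Rayleigh variable $A$ gives the *uniform source* on the Grassmann space.

### C. Standard Tools

We use three known facts.

- **(T1) Gärtner–Ellis lower bound** [14, Theorem 2.3.6]. Let $S_n$ be real random variables such that $n^{-1}\log\mathbb E e^{n\lambda S_n}\to\psi(\lambda)$, with $\psi$ finite and differentiable on $\mathbb R$. For every open set $U$ and every $g\in U$,
$$\liminf n^{-1}\log\Pr[S_n\in U]\ge-\sup_\lambda(\lambda g-\psi(\lambda)).$$
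- **(T2) Concentration** [15, Theorems 6.2 and 5.6]. If a function $\Phi$ of $n$ independent variables changes by at most $a$ when one variable changes, then $\Pr[|\Phi-\mathbb E\Phi|>t]\le2e^{-2t^2/(na^2)}$. For a 1-Lipschitz function of independent Gaussians of variance $v$, the bound is $2e^{-t^2/(2v)}$.
- **(T3) Banaszczyk's inequality** [16, Lemma 1.5]. For a lattice $L\subset\mathbb R^n$ and $s>0$, the vectors with $\|x\|>s\sqrt n$ contribute at most a $4^{-n}$ fraction of $\sum_{x\in L}e^{-\pi\|x\|^2/s^2}$.

## III. Rate-Distortion Bounds on the Average Covering Radius

This section establishes the two benchmarks, using standard Chernoff arguments. Let $I_0(x)=\int_0^1e^{x\cos2\pi t}\,dt$ be the modified Bessel function. For $b\ge0$, put
$$\psi(\lambda)=\mathbb E\log I_0(\lambda A),\qquad \gamma(b)=\inf_{\lambda>0}\frac{b+\psi(\lambda)}{\lambda},\qquad D_A(b)=\sqrt{1-\frac{\gamma(b)^2}{\mu^2+\sigma^2}}.\tag{3}$$
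The function $\log I_0$ is even, convex and 1-Lipschitz, and $0\le\log I_0(x)\le x^2/4$. Hence $0\le\gamma(b)\le\mu$ and $\gamma(0)=0$. By convexity, for every $\lambda>0$,
$$b=\lambda\psi'(\lambda)-\psi(\lambda)\quad\Longrightarrow\quad\gamma(b)=\psi'(\lambda).\tag{4}$$

**Theorem 1.** *Let $\mathcal C_n$ be constant-modulus codes with $\limsup n^{-1}\log|\mathcal C_n|\le b$. Then, for the source $\mathcal D_A$, we have $\liminf\bar\rho(\mathcal C_n)\ge D_A(b)$.*

*Proof.* Fix $g>\gamma(b)$, and choose $\lambda>0$ with $b+\psi(\lambda)<\lambda g$. If all $|c_j|=1$, then
$$\Pr[\operatorname{Re}c^\dagger y\ge ng\mid A_1,\dots,A_n]\le e^{-\lambda ng}\prod_jI_0(\lambda A_j).$$
Almost surely, the right side is $e^{-n(\lambda g-\psi(\lambda))+o(n)}$. Take a union bound over the codewords and their multiples by $n$-th roots of unity. With probability tending to one,
$$\max_c|c^\dagger y|\le ng/\cos(\pi/n).$$
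Since $\|y\|^2/n\to\mu^2+\sigma^2$, the claim follows from (2) on letting $g\downarrow\gamma(b)$. ∎

For the phase source at high resolution, the constant-modulus assumption can be dropped.

**Theorem 2.** *Let $b_n\to\infty$ with $b_n=o(n)$, and let $\mathcal C_n$ be arbitrary codes with $|\mathcal C_n|\le e^{nb_n}$. Then, for the phase source,*
$$\bar\rho(\mathcal C_n)\ge(1-o(1))\sqrt{2\pi/e}\;e^{-b_n}.$$

*Proof.* As $\lambda\to\infty$, uniformly in $z\in\mathbb C$,
$$\int_0^1e^{-\lambda|\mathbf e(t)-z|^2}dt=e^{-\lambda(1-|z|)^2}e^{-2\lambda|z|}I_0(2\lambda|z|)\le\frac{1+o(1)}{\sqrt{4\pi\lambda}}.\tag{5}$$
For $|z|\ge1-\lambda^{-1/4}$ this follows from $I_0(x)\sim e^x/\sqrt{2\pi x}$. For smaller $|z|$ the integral is at most $e^{-\sqrt\lambda}$.

Fix $\varepsilon\in(0,1)$, put $\delta=(1-\varepsilon)\sqrt{2\pi/e}\,e^{-b_n}$, and scale the codewords to have norm $\sqrt n$. Take a $(\delta/n)$-net of the unit disc with $O(n^2/\delta^2)=e^{o(n)}$ points. If $d_{\rm ch}(y,c)\le\delta$, then by (2) some $w$ in the net satisfies
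$$\|y-wc\|\le(1+1/n)\delta\sqrt n.$$
For fixed $w$ and $c$, Markov's inequality and (5) with $\lambda=1/(2\delta^2)$ bound the probability of this event by
$$e^{o(n)}\big(\delta\sqrt{e/(2\pi)}\big)^n=(1-\varepsilon)^ne^{-nb_n+o(n)}.$$
Summing over $w$ and $c$ gives $\Pr[\min_cd_{\rm ch}(y,c)\le\delta]\to0$. ∎

## IV. Counting Dual Codewords

A probability distribution on $\mathbb F_p^n$ gives mass at least $p^{-k}$ to at most $p^k$ words. A random linear code with $k$ parity checks therefore contains very few of them. The next theorem says that $\mathrm{RS}^\perp$ behaves similarly, with $p$ replaced by a parameter $r$.

**Theorem 3.** *Let $1\le r\le n$ be an integer, and let $P=P_1\times\dots\times P_n$ be a product probability distribution on $\mathbb F_p^n$. Then at most $p^{14r}$ words $x\in\mathrm{RS}^\perp$ satisfy $P(x)\ge r^{-k}$.*

If $k\ge n-1$, then $|\mathrm{RS}^\perp|\le p$ and the theorem is trivial. In the two lemmas below we assume $k\le n-2$, so that $p\ge n\ge3$.

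### A. Interpolation

Put $V=\prod_j(X-\alpha_j)$ and $V_j=V/(X-\alpha_j)$. For $x\in\mathrm{RS}^\perp$ and $1\le\ell\le r$, define
$$h_\ell^x=\sum_j\frac{x_j}{(X-\alpha_j)^\ell},\qquad G_\ell^x=V^\ell h_\ell^x=\sum_jx_jV_j^\ell,\qquad G^x=(G_1^x,\dots,G_r^x).$$
In the expansion of $h_\ell^x$ at infinity, the coefficient of $X^{-\ell-m}$ is a multiple of $\sum_jx_j\alpha_j^m$, and so it vanishes for $m<k$. Also, $X-\alpha_j$ divides $V_{j'}$ whenever $j'\ne j$. Hence
$$\deg G_\ell^x\le d_\ell:=\ell(n-1)-k,\qquad G_\ell^x\equiv x_jV_j^\ell\pmod{(X-\alpha_j)^\ell}.\tag{6}$$
Thus the single symbol $x_j$ determines $\ell$ Taylor coefficients of $G^x_\ell$ at $\alpha_j$.

The *weighted degree* on $\mathbb F_p[X,Y_1,\dots,Y_r]$ gives weight $1$ to $X$ and weight $d_\ell\ge1$ to $Y_\ell$.

**Lemma 1.** *There is a nonzero $Q\in\mathbb F_p[X,Y_1,\dots,Y_r]$ of weighted degree less than $8n^4$ such that $Q(X,G^x)=0$ for every $x\in\mathrm{RS}^\perp$ with $P(x)\ge r^{-k}$.*

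*Proof.* Set
$$\omega=1+\frac{r(r+1)}2,\qquad W=8n\omega,\qquad \eta=r^{-k/(n(r+1))},\qquad\Delta=nW\eta\,e^{-1/(2n)}.$$
Then $\omega\le n^2$, $1/2\le\eta\le1$ and $\Delta<8n^4$. For each coordinate $j$ and each $u\in\mathbb F_p$, let
$$m_{j,u}=W\,P_j(u)^{1/(r+1)}-\omega.$$
We seek $Q$ of weighted degree less than $\Delta$ such that, for all $j$ and $u$, the polynomial
$$Q\big(\alpha_j+t,\ uV_j(\alpha_j+t)+Z_1,\ \dots,\ uV_j(\alpha_j+t)^r+Z_r\big)$$
has no monomial $t^aZ_1^{c_1}\cdots Z_r^{c_r}$ with $a+\sum_\ell\ell c_\ell<m_{j,u}$.

These are homogeneous linear conditions on $Q$. The unit cubes based at the forbidden exponent vectors lie in the simplex $a+\sum\ell c_\ell\le m_{j,u}+\omega$ of the nonnegative orthant. The number of conditions is therefore at most
$$\sum_{j,u}\frac{(m_{j,u}+\omega)^{r+1}}{(r+1)!\,r!}=\frac{nW^{r+1}}{(r+1)!\,r!}.\tag{7}$$

The unit cubes based at the exponent vectors allowed in $Q$ cover the simplex $a+\sum d_\ell c_\ell<\Delta$. So there are at least $\Delta^{r+1}/((r+1)!\prod_\ell d_\ell)$ unknowns. Since $\sum_{\ell\le r}1/\ell\ge\log r$,
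$$\prod_\ell d_\ell=r!\,n^r\prod_\ell\Big(1-\frac{1+k/\ell}{n}\Big)<r!\,n^re^{-r/n}r^{-k/n}.$$
On the other hand,
$$\Delta^{r+1}\ge n^{r+1}W^{r+1}e^{-r/n}r^{-k/n}.$$
The number of unknowns thus exceeds (7), and a nonzero $Q$ exists.

Now let $x\in\mathrm{RS}^\perp$ satisfy $P(x)\ge r^{-k}$. By (6), the polynomial $Q(X,G^x)$ has degree less than $\Delta$ and vanishes at $\alpha_j$ to order at least $m_{j,x_j}$. The AM–GM inequality gives
$$\sum_jm_{j,x_j}\ge nW\,P(x)^{1/(n(r+1))}-n\omega\ge nW\eta-n\omega\ge\Delta.$$
The last step uses $W\eta(1-e^{-1/(2n)})\ge W/(8n)=\omega$. Hence $Q(X,G^x)=0$. ∎

### B. Number of Solutions

The next lemma adapts Kopparty's count of the polynomial solutions of a differential equation [17]. We give a full proof because the degrees of $Q$ may exceed $p$.

**Lemma 2.** *Let $Q\ne0$ have weighted degree less than $8n^4$ and total degree at most $D$ in $Y_1,\dots,Y_r$. Then $Q(X,G^x)=0$ for at most $2Dp^{7r}$ words $x\in\mathrm{RS}^\perp$.*

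*Proof.* We use induction on $D$. There are no solutions for $D=0$, so let $D\ge1$.

Suppose first that every $\partial Q/\partial Y_\ell$ is zero. Then $Q=\sum_{a=0}^{p-1}X^aQ_a^p$, where each $Q_a$ has degree at most $D/p$ in the $Y_\ell$. The powers $1,X,\dots,X^{p-1}$ are linearly independent over $\mathbb F_p[X^p]$. Hence every solution of $Q$ is a solution of each $Q_a$, and the induction hypothesis applies to a nonzero $Q_a$.

Otherwise, let $\ell_0$ be the largest index for which $Q':=\partial Q/\partial Y_{\ell_0}$ is nonzero. The variables $Y_\ell$ with $\ell>\ell_0$ then occur in $Q$ only through their $p$-th powers. By induction, at most $2(D-1)p^{7r}$ solutions also satisfy $Q'(X,G^x)=0$.

For any other solution $x$, the polynomial $V\cdot Q'(X,G^x)$ is nonzero and has degree less than $8n^4+n\le p^7/2$. Call $\tau\in\mathbb F_{p^7}$ *regular for $x$* if it is not a root of this polynomial. At least half of all $\tau$ are regular for $x$. We claim that, among the solutions for which a given $\tau$ is regular, the vector $G^x(\tau)\in\mathbb F_{p^7}^r$ determines $x$. Double counting then bounds the number of these remaining solutions by $2p^{7r}$, which completes the induction.

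To prove the claim, suppose that $x$ and $x+z$ are two such solutions, with $z\ne0$ and $G^z(\tau)=0$. The rational function $h_1^z=G_1^z/V$ is nonzero, and its order of vanishing $\nu$ at $\tau$ is at most $d_1<p$. Moreover,
$$h_\ell^z=\frac{(-1)^{\ell-1}}{(\ell-1)!}\,\frac{d^{\ell-1}h_1^z}{dX^{\ell-1}}\qquad(1\le\ell\le r).$$
Thus $\nu\ge r$. Because $\nu<p$, each $G_\ell^z$ vanishes at $\tau$ to order exactly $\nu-\ell+1$, a number between $1$ and $p-1$.

Expand $Q(X,G^x+G^z)-Q(X,G^x)$ as a polynomial in $G_1^z,\dots,G_r^z$ with coefficients in $\mathbb F_p[X]$. The term $Q'(X,G^x)\,G_{\ell_0}^z$ has order exactly $\nu-\ell_0+1$ at $\tau$. Every other term is divisible by one of the following:

- some $G_\ell^z$ with $\ell<\ell_0$;
- $(G_{\ell_0}^z)^2$;
- some $(G_\ell^z)^p$ with $\ell>\ell_0$.

Each of these has larger order. The difference is therefore nonzero, although $x$ and $x+z$ are both solutions. This contradiction proves the claim. ∎

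*Proof of Theorem 3.* Apply Lemma 2 with $D=8n^4$ to the polynomial of Lemma 1. The resulting bound is $16n^4p^{7r}\le p^{7r+7}\le p^{14r}$. ∎

Less probable words are counted by splitting them into groups.

**Corollary 1.** *In the setting of Theorem 3, for every $N>0$,*
$$\#\{x\in\mathrm{RS}^\perp:P(x)\ge1/N\}\le p^{16r}\max\{1,N/r^k\}.$$

*Proof.* We may assume that $\kappa:=r^k/N<1$. For each word $x$ being counted, take the largest $j\in\{0,\dots,n-1\}$ with $P_1(x_1)\cdots P_j(x_j)>\kappa$. Group the words according to $(j,x_1,\dots,x_{j+1})$. There are at most $np/\kappa\le p^2N/r^k$ groups.

A group with $j=n-1$ has one word. In any other group, the common prefix of length $j+1$ has probability at most $\kappa$. Each suffix therefore has probability at least $r^{-k}$. Replacing $P_1,\dots,P_{j+1}$ by point masses, we see from Theorem 3 that the group has at most $p^{14r}$ words. ∎

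## V. Covering Using CRS Codes

We work under the condition
$$k\log\frac{p\log p}{n}=o(n),\tag{8}$$
and fix $r=\lceil n/\log^2p\rceil$. Condition (8) implies $\log p=o(n)$. Since also $\log(p/r)\le2\log((p\log p)/n)$, we obtain
$$p^{r}=e^{o(n)},\qquad r^k=p^ke^{-o(n)}.\tag{9}$$

### A. Covering by Symmetric Sets

The translates of a set $E\subseteq\mathbb T^n$ by $\Lambda$ cover volume at most $p^k\operatorname{vol}(E)$. We show that a symmetric set of volume about $p^{-k}$, once slightly enlarged, meets this bound on the exponential scale. The proof compares $\mathrm{RS}^\perp$ with a random code one type at a time, in the spirit of Shulman and Feder [18].

**Theorem 4.** *Assume (8), and fix an integer $m$. For each $n$, partition the coordinates into at most $m$ blocks. Let $E\subseteq\mathbb T^n$ be measurable and invariant under permutations within blocks, with $\operatorname{vol}(E)\ge p^{-k}e^{-o(n)}$. Then the set $U$ of points within distance $1$ of $\Lambda+E$ has volume $e^{-o(n)}$.*

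*Proof.* Put $B=\lceil\sqrt n\rceil$. Let $J$ be the Fejér–Korovkin kernel, that is, the probability density on $\mathbb T$ proportional to
$$\Big|\sum_{l=0}^B\sin\frac{\pi(l+1)}{B+2}\,\mathbf e(lt)\Big|^2.$$
It is a trigonometric polynomial of degree $B$, and $\int J(t)\cos2\pi t\,dt=\cos\frac\pi{B+2}$. For $|t|\le1/2$ we have $8t^2\le1-\cos2\pi t$. So a vector $\xi\in[-1/2,1/2)^n$ with density $J^{\otimes n}$ satisfies $\mathbb E\|\xi\|^2\le\pi^2/16<2/3$. In particular, $\Pr[\|\xi\|\le1]\ge1/3$.

Let $K$ be the density of the sum of $\xi$ and an independent uniform point of $E$. Let $F$ be the average of the translates of $K$ by $\Lambda/\mathbb Z^n$. Then $\int_UF\ge1/3$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\frac1{9\operatorname{vol}(U)}\le\int F^2=\sum_{x\in\Lambda^*}|\widehat K(x)|^2.\tag{10}$$

The function $\widehat K$ is supported on $\{-B,\dots,B\}^n$, and for large $n$ reduction modulo $p$ is injective on this box. Permutations within blocks divide the box into at most $T=(n+1)^{m(2B+1)}=e^{o(n)}$ orbits. On an orbit $\mathcal O$ the function $\widehat K$ is constant. Since $|\widehat K|\le1$ and $\int K^2\le1/\operatorname{vol}(E)$,
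$$|\widehat K(x)|^2\le\min\Big\{1,\frac1{|\mathcal O|\operatorname{vol}(E)}\Big\}\qquad(x\in\mathcal O).\tag{11}$$

Choose $x\in\mathcal O$, and let $P_j$ be the empirical distribution of the entries of $x$ in the block containing $j$. The product $P$ is constant on $\mathcal O$. By the method of types [14, Lemma 2.1.9], applied in each block, $P(\mathcal O)\ge1/T$. Corollary 1 now gives
$$|\mathcal O\cap\Lambda^*|\le p^{16r}\max\{1,T|\mathcal O|/r^k\}.\tag{12}$$
Multiply (11) by (12) and sum over the orbits. By (9), the right side of (10) is at most
$$T\,p^{16r}\max\Big\{1,\frac{T}{r^k\operatorname{vol}(E)}\Big\}=e^{o(n)}.\qquad∎$$

### B. Average Covering Radius at Fixed Resolution

Concentration of measure turns the subexponential fraction in Theorem 4 into almost all inputs. This gives the main result.

**Theorem 5.** *Suppose that $\log p/\log n\to1$ and $(k\log p)/n\to b\in(0,\infty)$. Then, for every choice of evaluation points and every source $\mathcal D_A$,*
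$$\lim_{n\to\infty}\bar\rho(\mathrm{CRS})=D_A(b).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, note that (8) holds, because $k=O(n/\log p)$ and $\log((p\log p)/n)=o(\log p)$.

Fix $\varepsilon>0$. Choose a function $\tilde A$ of $A$ that takes finitely many positive values and satisfies $\mathbb E|A-\tilde A|\le\varepsilon$. Define $\tilde\psi$ and $\tilde\gamma=\tilde\gamma(b)$ from $\tilde A$ as in (3). Since $\log I_0$ is 1-Lipschitz, $\tilde\gamma\ge\gamma(b)-\varepsilon$.

Condition on the sequence $A_1,A_2,\dots$. We may assume that it obeys the law of large numbers for $A^2$, for $|A-\tilde A|$, and for the frequency of each value of $\tilde A$. Put
$$S(z)=\frac1n\sum_j\tilde A_j\cos2\pi z_j,\qquad E=\{z\in\mathbb T^n:S(z)>\tilde\gamma-\varepsilon\}.$$
Then $n^{-1}\log\int e^{n\lambda S}\to\tilde\psi(\lambda)$. Moreover, $\lambda\tilde\gamma-\tilde\psi(\lambda)\le b$ for all real $\lambda$. For $\lambda>0$ this is the definition of $\tilde\gamma$, and for $\lambda\le0$ the left side is nonpositive. Hence (T1) yields
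$$\operatorname{vol}(E)\ge e^{-nb-o(n)}=p^{-k}e^{-o(n)}.$$

Apply Theorem 4, with blocks given by the values of $\tilde A_j$. The function $S$ is $O(n^{-1/2})$-Lipschitz. Therefore
$$\Phi(\theta):=\max_{v\in\Lambda}S(\theta-v)$$
is at least $\tilde\gamma-2\varepsilon$ on a set of volume $e^{-o(n)}$.

Changing one coordinate of $\theta$ changes $\Phi$ by $O(1/n)$. By (T2), $\Pr[|\Phi-\mathbb E\Phi|>\varepsilon]\le e^{-\Omega(n)}$. It follows that $\mathbb E\Phi\ge\tilde\gamma-3\varepsilon$ for large $n$, and then that $\Phi\ge\tilde\gamma-4\varepsilon$ with probability tending to one. On this event,
$$\frac1n\max_{c\in\mathrm{CRS}}|c^\dagger y|\ge\Phi(\theta)-\frac1n\sum_j|A_j-\tilde A_j|\ge\gamma(b)-6\varepsilon-o(1).$$
Finally, $\|y\|^2/n\to\mu^2+\sigma^2$ and $d_{\rm ch}\le1$. Using (2), averaging over the amplitudes and letting $\varepsilon\to0$, we get $\limsup\bar\rho(\mathrm{CRS})\le D_A(b)$. ∎

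### C. Average Covering Radius at High Resolution

When $b_n\to\infty$, the phase errors have size about $e^{-b_n}$, and we need concentration on that scale. It comes from the following bound on the smoothing parameter [19] of $\Lambda$.

**Lemma 3.** *Assume (8) and $b_n\to\infty$. Let $s=r^{k/n}/50$. Then $s=(1+o(1))e^{b_n}/50=n^{o(1)}$, and*
$$\sum_{x\in\Lambda^*\setminus\{0\}}e^{-\pi\|x\|^2/s^2}\to0.$$

*Proof.* Condition (8) gives $k=o(n)$. Dividing (8) by $k\log p=nb_n$ gives $\log p\sim\log n$. Consequently, both $b_n$ and $n/k$ are $o(\log n)$. The estimates for $s$ now follow from (9).

For $1\le t\le s$, let $N(t)$ count the vectors $x\in\Lambda^*$ with $\|x\|\le t\sqrt n$. For large $n$ these are distinct modulo $p$, since $s\sqrt n<p/2$. Let each $P_j$ be the reduction modulo $p$ of the distribution on $\mathbb Z$ proportional to $e^{-\pi u^2/t^2}$. Its normalizing sum is at most $1+t\le2t$. Hence every counted vector satisfies
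$$P(x)\ge(2te^\pi)^{-n}\ge(50t)^{-n}.$$
Theorem 3, applied with the parameter $\lceil(50t)^{n/k}\rceil\le r$, gives
$$\log N(t)\le14\big(1+(50t)^{n/k}\big)\log p.\tag{13}$$

For $t=1$, this shows that $\log N(1)\le n^{o(1)}$. A nonzero vector counted by $N(1)$ is nonzero modulo $p$, and so $\|x\|^2>k$. Since $k/s^2=n^{1-o(1)}$, these vectors contribute $o(1)$ to the sum.

For general $t$ and large $n$, we have $(50t)^{n/k}=r(t/s)^{n/k}\le rt^2/s^2$. By (9) and (13), $\log N(t)=o(nt^2/s^2)$ uniformly in $1\le t\le s$. The shell $t\sqrt n/2<\|x\|\le t\sqrt n$ therefore contributes at most
$$e^{-(\pi/4-o(1))nt^2/s^2}\le e^{-n/(2s^2)}.$$
Sum over the $O(\log s)$ values $t=s,s/2,\dots$ that are at least $1$. All vectors with $0<\|x\|\le s\sqrt n$ together contribute $o(1)$, and (T3) handles the rest. ∎

**Theorem 6.** *Assume (8) and $(k\log p)/n\to\infty$. Then the following hold for every choice of evaluation points.*

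1. *$\mathrm{NSM}(\Lambda)\to1/(2\pi e)$.*
2. *For the phase source, $\bar\rho(\mathrm{CRS})=(1+o(1))\sqrt{2\pi/e}\;p^{-k/n}$.*
3. *For every $\theta\in\mathbb T^n$, some $v\in\Lambda$ satisfies $\|\mathbf e(\theta)-\mathbf e(v)\|\le(2+o(1))\sqrt{2\pi n/e}\;p^{-k/n}$, uniformly in $\theta$.*

*Proof.* Put $\varrho=e^{-b_n}\sqrt{n/(2\pi e)}$. With $s$ as in Lemma 3, we have $\varrho\to\infty$ and $s^2\varrho^2=\Theta(n)$.

Fix $\varepsilon>0$. A centered Gaussian of variance $(1+\varepsilon)/(2\pi e)$ has positive differential entropy. For large enough $L$, its restriction to $[-L,L]$ still has positive entropy, and it has smaller variance. By the asymptotic equipartition property, the set
$$\{z\in[-L,L]^n:\|z\|\le(1+\varepsilon)\sqrt{n/(2\pi e)}\}$$
has volume at least $1$ for large $n$. After scaling by $e^{-b_n}$, it embeds in $\mathbb T^n$ as a permutation-invariant set of volume at least $p^{-k}$. Theorem 4 gives
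$$\Pr[\operatorname{dist}(\theta,\Lambda)\le(1+\varepsilon)\varrho+1]\ge e^{-o(n)}.\tag{14}$$

Let $Z$ have density $s^ne^{-\pi s^2\|z\|^2}$ on $\mathbb R^n$. By Poisson summation, the density of $Z$ modulo $\Lambda$, relative to the uniform distribution, is
$$\sum_{x\in\Lambda^*}e^{-\pi\|x\|^2/s^2}\,\mathbf e(x\cdot z).$$
By Lemma 3, this is at least $1/2$ everywhere for large $n$. Let $M=\mathbb E\operatorname{dist}(Z,\Lambda)$. The distance to $\Lambda$ is 1-Lipschitz and $\Lambda$-periodic. So (T2) gives, for uniform $\theta$,
$$\Pr[|\operatorname{dist}(\theta,\Lambda)-M|>t]\le4e^{-\pi s^2t^2}.\tag{15}$$

At $t=\varepsilon\varrho$, the right side of (15) is $e^{-\Omega(n)}$. Comparing with (14), we find $M\le(1+2\varepsilon)\varrho+1$ for large $n$. As $\varepsilon$ is arbitrary, $M\le(1+o(1))\varrho$. Integrating (15) then gives
$$\mathbb E[\operatorname{dist}(\theta,\Lambda)^2]\le(M+O(1/s))^2\le(1+o(1))\varrho^2.$$
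A ball has the least second moment among sets of a given volume, which gives the matching lower bound. This proves part 1.

By (2),
$$d_{\rm ch}(\mathbf e(\theta),\mathbf e(v))\le\|\mathbf e(\theta)-\mathbf e(v)\|/\sqrt n\le2\pi\|\theta-v\|/\sqrt n.$$
This gives the upper bound in part 2, and Theorem 2 gives the lower bound.

For part 3, (15) shows that the points within distance $M+1/s$ of $\Lambda$ occupy more than half of $\mathbb T^n$. Every $\theta$ is therefore a sum of two such points. Hence $\operatorname{dist}(\theta,\Lambda)\le(2+o(1))\varrho$. ∎

Part 3 also covers the sources of [1, Theorem 8], whose phases need not be uniform. For $p=n^{1+o(1)}$, it replaces (1) by the exact limit at every fixed rate $R>0$.

**Corollary 2.** *Suppose that $\log p/\log n\to1$ and $(k\log p)/n\to\infty$. Then, uniformly over nonzero $y\in\mathbb C^n$,*
$$\min_{c\in\mathrm{CRS}}d_{\rm ch}(y,c)^2=1-\frac{(\sum_j|y_j|)^2}{n\|y\|^2}+o(1).$$
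*In particular, if the amplitudes are independent copies of $A$ and the phases are arbitrary, then $\bar\rho(\mathrm{CRS})\to\sigma/\sqrt{\mu^2+\sigma^2}$.*

*Proof.* Every codeword satisfies $|c^\dagger y|\le\sum_j|y_j|$. Since $\log((p\log p)/n)=o(\log p)$, we can choose $k'\le k$ that satisfies (8) and has $(k'\log p)/n\to\infty$. Apply part 3 of Theorem 6 to the subcode of dimension $k'$ and the phase vector of $y$. By the Cauchy–Schwarz inequality, the resulting codeword has $|c^\dagger y|\ge\sum_j|y_j|-o(\sqrt n)\|y\|$. ∎

### D. Comparison with the Random Coding Bound

By [1, Theorem 2], a code of $N$ independent uniform lines has expected average covering radius
$$\frac{\Gamma(1+a)\,\Gamma(N+1)}{\Gamma(N+1+a)},\qquad a=\frac1{2(n-1)},$$
for every source. If $n^{-1}\log N\to b>0$, this tends to $e^{-b/2}$. Under the hypotheses of Theorem 5, the ratio of $\bar\rho(\mathrm{CRS})$ to the random coding bound thus tends to $D_A(b)e^{b/2}$.

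**Corollary 3.** *For the phase source, $D_A(b)e^{b/2}<1$ for every $b>0$. For the uniform source, $D_A(b)e^{b/2}=1+b^4/16+O(b^5)$ as $b\to0$.*

*Proof.* We use the parametrization (4). For $A=1$, we have $\gamma=I_1(\lambda)/I_0(\lambda)$, and $b$ increases from $0$ to $\infty$ with $db=\lambda\,d\gamma$. The Turán inequality $I_1^2>I_0I_2$ [20] and the recurrence $I_0-I_2=2I_1/\lambda$ give $\lambda<2\gamma/(1-\gamma^2)$. Integration yields $b<-\log(1-\gamma^2)$, which is the first claim.

For the uniform source, scale $A$ so that $\mathbb EA^{2j}=j!$, and put $u=\lambda^2/4$. Taylor expansion gives
$$\psi=u-\tfrac12u^2+\tfrac23u^3-\tfrac{11}8u^4+O(u^5).$$
By (4),
$$b=u-\tfrac32u^2+\tfrac{10}3u^3-\tfrac{77}8u^4+O(u^5),\qquad\gamma^2=u-2u^2+5u^3-15u^4+O(u^5).$$
Hence $-\log(1-\gamma^2)=b-b^4/8+O(b^5)$, which gives the second claim. ∎

### E. Role of the Restrictions on $p$ and $k$

Theorem 5 fails without a restriction on the field size. Take $\alpha_j=j$, $k=\lceil n^{1/3}\rceil$ and $\log p\sim bn^{2/3}$. Each codeword has the form $(\mathbf e(g(j)))_j$, where $g$ is a real polynomial of degree less than $k$ with coefficients in $[0,1)$. Round the coefficients down to multiples of $n^{-k-1}$. This changes every phase by $o(1)$ and leaves only $n^{k(k+1)}=e^{o(n)}$ vectors. Theorem 1, applied with resolution zero, shows that $\bar\rho(\mathrm{CRS})\to1$.

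Likewise, part 1 of Theorem 6 does not extend to all constant rates. Take $n=p$ odd and $k=(p+1)/2$. Let $H$ be the matrix of Legendre symbols $\big(\frac{a-a'}p\big)$, indexed by $a,a'\in\mathbb F_p$. By Euler's criterion, $p\Lambda$ contains the columns of $H$. It also contains the all-ones vector $\mathbf 1$, which is orthogonal to them.

Since $H^{\mathsf T}H=pI-\mathbf 1\mathbf 1^{\mathsf T}$, these vectors generate a copy of $\sqrt p\,(\mathsf A_{p-1}^*\oplus\mathbb Z)$, where $\mathsf A_{p-1}^*$ is the dual root lattice. Its covolume is $p^{(p-1)/2}$, so it is all of $p\Lambda$. The normalized second moment of $\mathsf A_{p-1}^*$ tends to $1/12$ [11, Ch. 21], and hence $\mathrm{NSM}(\Lambda)\to1/12$. This example is a form of the known periodicity of Craig's lattices [21].

## VI. Conclusion and Future Directions

Over prime fields of size $n^{1+o(1)}$, CRS codes of fixed positive resolution are asymptotically optimal among constant-modulus codebooks, for every evaluation set and every source $\mathcal D_A$. In this regime the explanation offered in [1] is the whole explanation: any loss against random codes comes from the constant modulus.

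Three problems remain. The first is to attain these limits with a polynomial-time encoder, since our proof only shows that a nearby codeword exists. The second is to decide whether the factor $2$ in the worst-case bound of Theorem 6 can be removed. The third is to treat other fields. For $p=n^c$ with $c>1$, Theorem 3 certifies only about $k\log n$ of the $k\log p$ nats in the parity checks. Over extension fields, the bound $\nu<p$ used in Lemma 2 is no longer available.

## References

[1] S. Riasat and H. Mahdavifar, "Covering in Hamming and Grassmann spaces: New bounds and Reed–Solomon-based constructions," arXiv:2512.22911, 2025.

[2] M. Soleymani and H. Mahdavifar, "Analog subspace coding: A new approach to coding for non-coherent wireless networks," *IEEE Trans. Inf. Theory*, vol. 68, no. 4, 2022.

[3] S. A. Gooty, S. Riasat, H. Mahdavifar, and R. W. Heath Jr., "Precoding design for limited-feedback MISO systems via character-polynomial codes," arXiv:2501.06178, 2025.

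[4] Y. Sun and M. Wootters, "Improved local leakage resilience of Shamir secret sharing and worst-case optimal polynomial intersection," arXiv:2610.12357, 2026.

[5] "Shamir's secret sharing is locally leakage resilient at any positive reconstruction rate," arXiv:2612.37095, 2026.

[6] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005, 2026.

[7] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870, 2026.

[8] F. Parvaresh and A. Vardy, "Correcting errors beyond the Guruswami–Sudan radius in polynomial time," in *Proc. FOCS*, 2005.

[9] R. Koetter and A. Vardy, "Algebraic soft-decision decoding of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, vol. 49, no. 11, 2003.

[10] H. Bennett and C. Peikert, "Hardness of the (approximate) shortest vector problem: A simple proof via Reed–Solomon codes," in *Proc. APPROX/RANDOM*, 2023.

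[11] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

[12] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, 1996.

[13] L. Liu, S. Lyu, C. Ling, and B. Bai, "On the quantization goodness of polar lattices," arXiv:2405.04051, 2024.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[16] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[17] S. Kopparty, "List-decoding multiplicity codes," *Theory of Computing*, vol. 11, 2015.

[18] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, 1999.

[19] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.*, vol. 37, no. 1, 2007.

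[20] V. R. Thiruvenkatachar and T. S. Nanjundiah, "Inequalities concerning Bessel functions and orthogonal polynomials," *Proc. Indian Acad. Sci. A*, vol. 33, 1951.

[21] C. Bachoc and C. Batut, "Étude algorithmique de réseaux construits avec la forme trace," *Experiment. Math.*, vol. 1, no. 3, 1992.
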